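# A short proof of a gap-free residual bound for two-stage spectral preconditioners

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This note concerns the projected Newton method for the leftmost eigenpairs of a symmetric positive definite matrix, with a preconditioner tuned on rough approximations of the next higher eigenvectors. Bergamaschi and Martínez [1, Theorem 3.1] proved that these vectors are also approximate eigenvectors of the preconditioned Jacobian, with residual $O(\tau)$. Their result assumes that these vectors and the Newton iterate have relative eigenresiduals at most $\tau$, and that the current Rayleigh quotient is closer to the wanted eigenvalue than to the next one. We give a short, self-contained proof under slightly weaker assumptions, in which one two-sided inequality replaces the auxiliary estimates of the original argument. The resulting constant is smaller and no longer contains the inverse of the relative eigenvalue gap.

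**Keywords:** SPD eigenproblem, correction equation, tuned preconditioner, residual bound.

## 1. INTRODUCTION

Structural vibration, electronic structure and network problems often call for a few of the smallest eigenvalues of a large symmetric positive definite (SPD) matrix $A$. Newton-type eigensolvers, such as DACG-Newton [2] and Jacobi-Davidson [3], obtain them by solving a sequence of projected linear systems. Their cost therefore depends heavily on the preconditioner.

Freitag and Spence [4] studied low-rank *tuning* of a preconditioner for inexact inverse iteration, and Martínez [5] used tuning in Lanczos and Newton eigensolvers. Bergamaschi and Martínez [1] tuned the preconditioner on the rough eigenvectors produced by a first, inexpensive stage. Parallel and generalized versions followed in [6, 7], and low-rank updates are surveyed in [8].

The main theorem of [1] bounds the residuals of the rough eigenvectors with respect to the preconditioned Jacobian. Its proof first treats the unprojected operator. It then derives three estimates involving the deflation basis, handling the converged eigenvectors and the Newton iterate separately. Finally it expands the three projectors and bounds the terms one by one. This is the only proof known to us, and our comparisons refer to it.

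The proof given here rests on one observation. If the Jacobian is compared with a multiple of $A$ *before* the preconditioner is applied, the only terms that are not obviously $O(\tau)$ already carry the relative gap as a factor. There is then no need to divide by the gap, and one inequality controls these terms together.

Two ingredients are borrowed. The splitting (10) below comes from the proof of [1, Lemma 3.1]. Evaluating a product in two ways, with $A$ acting to the left and to the right, is the classical device behind the Davis-Kahan $\sin\theta$ theorem [9], and it also appears in [1, Lemma 3.2]. No result of these papers is assumed.

Section 2 recalls the correction equation. Section 3 contains the theorem, its proof and the comparison with the original constant. Section 4 concludes.

## 2. THE PROJECTED NEWTON METHOD FOR THE LEFTMOST EIGENPAIRS

Let $A$ be an $n\times n$ SPD matrix with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We use the Euclidean norm and the matrix norm it induces.

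When the $j$-th eigenpair is being computed, the Newton iterate $u$ is a unit vector orthogonal to $v_1,\dots,v_{j-1}$. Put

$$
\theta=u^\top Au,\qquad r=Au-\theta u,\qquad Q=[v_1\ \dots\ v_{j-1}\ u],\qquad \Pi=I-QQ^\top .
$$

The columns of $Q$ are orthonormal, $\Pi$ is an orthogonal projector with $\Pi Q=0$, and $\theta\ge\lambda_j$. The Newton correction solves a linear system with right-hand side $-r$ and matrix

$$
J=\Pi(A-\theta I)\Pi, \tag{1}
$$

which is denoted by $J_k^{(j)}$ in [1]. Computing $AQ$ column by column gives

$$
AQ=QD+R,\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_{j-1},\theta),\qquad R=[0\ \dots\ 0\ \ r]. \tag{2}
$$

## 3. ANALYSIS OF THE SPECTRAL PRECONDITIONER

Fix $1\le j<m\le n$ and a tolerance $\tau>0$. As in [1], the first stage is assumed to supply unit vectors $\tilde v_s$ with

$$
A\tilde v_s=\lambda_s\tilde v_s+\mathrm{res}_s,\qquad \|\mathrm{res}_s\|\le\tau\lambda_s,\qquad s=j+1,\dots,m. \tag{3}
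$$

A matrix $\hat P_j$ is *tuned* on $V_j=[\tilde v_{j+1}\ \dots\ \tilde v_m]$ if

$$
\hat P_jAV_j=V_j. \tag{4}
$$

The choice made in [1] is $\hat P_j=\hat P_0-W(W^\top AV_j)^{-1}W^\top$, where $\hat P_0$ approximates $A^{-1}$ and $W=\hat P_0AV_j-V_j$. It satisfies (4) whenever the inverse exists, and we use no other property of it. The preconditioner applied to $J$ is

$$
P_j=\Pi\hat P_j\Pi .
$$

**Assumptions and notation**

- *Notation.* The index $s$ ranges over $j+1,\dots,m$, and $\gamma_s=1-\theta/\lambda_s$.

- *Assumptions.* The Newton iterate satisfies

$$
\theta\le\lambda_{j+1},\qquad \|r\|\le\tau\theta. \tag{H}
$$

In [1] it is assumed that $\theta-\lambda_j<\lambda_{j+1}-\theta$ and $\|r\|\le\tau\lambda_j$. These conditions imply (H), because $\theta\ge\lambda_j$. From (2) and (H) we have

$$
\gamma_s\ge0,\qquad \|D\|=\theta,\qquad \|R\|\le\tau\theta. \tag{5}
$$

The only estimate needed for the theorem is the following.

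**Lemma 3.1**
If (3) and (H) hold, then

$$
\gamma_s\|Q^\top\tilde v_s\|\le2\tau,\qquad \gamma_s\|Q^\top A\tilde v_s\|\le2\tau\theta. \tag{6}
$$

*Proof*
By (3), (2) and the symmetry of $A$,

$$
\lambda_sQ^\top\tilde v_s+Q^\top\mathrm{res}_s\;=\;Q^\top A\tilde v_s\;=\;DQ^\top\tilde v_s+R^\top\tilde v_s .
$$

Set $t=\|Q^\top\tilde v_s\|+\tau$. The triangle inequality on each side, with (3) and (5), gives

$$
\lambda_s(t-2\tau)\;\le\;\|Q^\top A\tilde v_s\|\;\le\;\theta t. \tag{7}
$$

Comparing the outer terms yields $\gamma_st\le2\tau$. Both claims follow, since $\|Q^\top\tilde v_s\|\le t$ and $\|Q^\top A\tilde v_s\|\le\theta t$. ∎

**Theorem 3.1**
Assume (3) and (H), and let $\hat P_j$ satisfy (4). Then, for $s=j+1,\dots,m$,

$$
P_jJ\,\tilde v_s=\Bigl(1-\frac{\theta}{\lambda_s}\Bigr)\tilde v_s+\mathrm{err}, \tag{8}
$$

where

$$
\|\mathrm{err}\|\le\tau\bigl(2+4\theta\|\hat P_j\|\bigr)\le\tau C,\qquad C=2+4\lambda_{j+1}\|\hat P_j\|. \tag{9}
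$$

*Proof*
By (3),

$$
(A-\theta I)\tilde v_s=\gamma_sA\tilde v_s+\frac{\theta}{\lambda_s}\,\mathrm{res}_s. \tag{10}
$$

By (2), $\Pi(A-\theta I)Q=\Pi R$, so that $J=\Pi(A-\theta I)-\Pi RQ^\top$. Therefore

$$
J\tilde v_s=\gamma_sA\tilde v_s+z,\qquad
z=\frac{\theta}{\lambda_s}\,\Pi\,\mathrm{res}_s-\Pi RQ^\top\tilde v_s-\gamma_sQQ^\top A\tilde v_s .
$$

Applying (3), (5) and (6) to the three terms in turn gives $\|z\|\le\tau\theta+\tau\theta+2\tau\theta=4\tau\theta$. Since $\Pi J=J$ and $\hat P_jA\tilde v_s=\tilde v_s$,

$$
P_jJ\tilde v_s=\Pi\hat P_j(\gamma_sA\tilde v_s+z)
=\gamma_s\tilde v_s+\underbrace{\Pi\hat P_jz-\gamma_sQQ^\top\tilde v_s}_{\mathrm{err}}. \tag{11}
$$

By (6), $\|\mathrm{err}\|\le4\tau\theta\|\hat P_j\|+2\tau$. The second inequality in (9) follows from $\theta\le\lambda_{j+1}$. ∎

**Remark 3.1** (Comparison with the original bound)
In [1] the eigenvalues are distinct, and (8) is proved with $\|\mathrm{err}\|\le\tau C_0$, where

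$$
C_0=5\xi_j+\lambda_{j+1}\|\hat P_j\|\bigl((11+5\tau)\xi_j+3\bigr),\qquad
\xi_j=\frac{\lambda_{j+1}}{\lambda_{j+1}-\lambda_j}>1 .
$$

We have

$$
C_0\ge\xi_j\bigl(5+10\lambda_{j+1}\|\hat P_j\|\bigr)=\tfrac52\,\xi_j\,C .
$$

Theorem 3.1 thus contains [1, Theorem 3.1], including its explicit constant, and improves that constant by a factor of at least $5\xi_j/2$. Both results bound an absolute residual. The approximate eigenvalue $\gamma_s$ itself is still small when $\lambda_s$ is close to $\theta$.

**Remark 3.2** (The weight $\gamma_s$ and the order in $\tau$)
Suppose that $\lambda_j<\lambda_{j+1}$ and $\sigma=\xi_j\tau\le1$. Take $s=m=j+1$ and

$$
u=v_j,\qquad \tilde v_s=\sigma v_j+\sqrt{1-\sigma^2}\,v_{j+1}.
$$

Then $\theta=\lambda_j$, $r=0$ and $\|\mathrm{res}_s\|=\sigma(\lambda_{j+1}-\lambda_j)=\tau\lambda_s$, so (3) and (H) hold.

Here $\|Q^\top\tilde v_s\|=\xi_j\tau$. A bound of order $\tau$ on this quantity without the weight $\gamma_s$, such as the one used in [1], must therefore contain the inverse gap. Moreover $\gamma_s=1/\xi_j$, so (11) gives

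$$
\|\mathrm{err}\|\ge\|Q^\top\mathrm{err}\|=\gamma_s\|Q^\top\tilde v_s\|=\tau
$$

for every tuned preconditioner. Hence the order $\tau$ in (9) cannot be improved under these assumptions.

**Remark 3.3** (Computed quantities)
The proofs never use that $\lambda_s$ is an eigenvalue. It may be replaced by the Rayleigh quotient of $\tilde v_s$, provided that this quotient is at least $\theta$ and satisfies (3). Likewise, $Q$ enters only through $Q^\top Q=I$ and $AQ=QD+R$, with $D$ diagonal, $\|D\|\le\theta$ and $\|R\|\le\tau\theta$. The theorem therefore also holds when $v_1,\dots,v_{j-1}$ are replaced by computed vectors that meet these conditions.

## 4. CONCLUSIONS

The main theorem of [1] follows from the two-sided inequality (7) and a direct evaluation of $J\tilde v_s$. Keeping the factor $1-\theta/\lambda_s$ attached to the components along $Q$ both shortens the argument and removes the inverse gap from the constant. Under (3), (4) and (H), the residual is at most $\tau(2+4\theta\|\hat P_j\|)$, however close the eigenvalues are.
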